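\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\top}

\begin{document}
\title{The critical dimension for non-ignorable missing data
without an instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logistic propensity score and a model for the respondents can identify the
mean of a non-ignorably missing response without any instrument variable.
The theory of this strategy holds the number $p$ of covariates fixed. We ask
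how large $p$ may be, relative to the sample size $n$, when nothing is sparse.
We answer the question when the respondents' covariates follow a normal linear
regression on the response. The answer depends on an integer $k\ge2$, the order
of the cumulants needed to tell the exponential tilts of the response
distribution apart up to location. If the covariance matrix is unknown but well
conditioned, the mean is consistently estimable if and only if
$p=o(n^{1+1/k})$. If it is unrestricted, the condition becomes
$(n-p)/n^{1-1/k}\to\infty$. Poisson and gamma responses have $k=2$, and a binary
response whose majority value among nonrespondents is unknown has $k=3$.
A cumulant-matching estimator attains these limits and the minimax rates.
For skewed responses, known covariance and $n\ll p\ll n^{3/2}$, we also find the
exact efficiency bound and an asymptotically normal estimator that attains it.
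\end{abstract}

\section{Introduction}

Surveys and health records often hold many covariates for every individual,
while the response of interest is reported by only some of them. Let $Y$ be the
response and $\bX\in\mathbb R^p$ the covariates, and let $D=1$ or $0$ according
as $Y$ is observed or not. A standard description of non-ignorable missingness
is the logistic model
\begin{equation}\label{logistic}
\log\frac{\pr(D=0|\bx,y)}{\pr(D=1|\bx,y)}=\alpha^*+\bx^\T\beta+y\gamma ,
\end{equation}
in which $\gamma=0$ gives ignorable missingness. This model does not by itself
determine $\mu=\e(Y)$. The usual remedy is an instrument variable, a covariate
that predicts $Y$ and is known to have a zero coefficient in \eqref{logistic}
(Wang, Shao and Kim, 2014).

An instrument can be hard to justify, and distributional assumptions can replace
it (Miao, Ding and Geng, 2016). Liu, Li and Qin (2019) put these assumptions on
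$\pr(y|\bx,D=1)$, where they can be checked. They derived two density ratio
models, an identifiability criterion that needs no instrument, and a
semiparametrically efficient estimator of $\mu$. Related criteria are due to
Morikawa and Kim (2021), Beppu et al.\ (2022), and Li, Qin and Liu (2023).
Cheng et al.\ (2026) gave a test of \eqref{logistic}, and B\"ucker (2026) studied
instruments of vanishing relevance. These contributions concern a fixed number
of covariates. Work on non-ignorable missingness in high dimensions has treated
other problems, such as sparse variable selection (Zhao, Yang and Ning, 2018)
and contamination models (Verchand et al., 2026).

More is known when missingness is ignorable. For normal covariates, with $p$
proportional to $n$ and no sparsity, Celentano and Wainwright (2023) constructed
a consistent estimator of $\mu$. Chen, Liu and Mukherjee (2024) obtained root-$n$
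estimators from quadratic statistics. When the covariance matrix is known,
statistics of that kind remain informative for $p=o(n^2)$ (Kong and Valiant,
2018). To our knowledge there is no corresponding theory for unknown $\gamma$.

Among the advantages of their approach, Liu et al.\ (2019) list that it needs no
instrument and that it escapes the curse of dimensionality. In this paper we ask
how far the two are compatible: \emph{how many covariates can instrument-free
identification tolerate?} We work with the normal inverse regression model for
the respondents, which is closed under the density ratio relation implied by
\eqref{logistic}. Our findings are as follows.
\begin{enumerate}
\item We give necessary and sufficient conditions on $p$ for consistent and for
root-$n$ estimation of $\mu$, with a well-conditioned and with an unrestricted
covariance matrix. They cover every identifiable response distribution that
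satisfies two tail conditions.
\item Root-$n$ estimation needs no instrument, no sparsity and no knowledge of
the covariance matrix when $\limsup p/n<1$. This holds even if the covariates
outnumber the respondents. With a well-conditioned covariance matrix, $p=O(n)$
suffices.
\item Beyond this range the lack of an instrument has a polynomial cost. The
dimension $n^2$ of the ignorable case falls to $n^{3/2}$ for skewed responses
and to $n^{4/3}$ for binary ones.
\item For skewed responses and known covariance we obtain the efficiency bound,
with its constant, throughout $n\ll p\ll n^{3/2}$.
\end{enumerate}

The principle that the first unmatched moment governs a problem with a weak
signal is familiar from multi-reference alignment (Bandeira, Niles-Weed and
Rigollet, 2020). Fan et al.\ (2026) estimate the moments of a prior from a
sublinear number of linear measurements and prove a matching lower bound for
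nonparametric estimation of that prior. Our lower bound for unrestricted
covariance passes through a regression problem of their kind, with unknown noise
variance and a prescribed pair of priors.

The main technical difficulty is that both hypotheses in a lower bound contain a
detectable signal, so that comparing each with pure noise gives nothing. Related
problems have been treated for low-degree polynomial procedures by Schramm and
Wein (2022), Rush et al.\ (2023) and Sohn and Wein (2025). Like the last authors,
we expand in the underlying independent variables. We apply the expansion to the
derivative of a mixture distribution along a path and stop after finitely many
integrations by parts. The resulting bound holds for all procedures.

Section 2 describes the model and defines $k$. Section 3 gives the estimators and
the main theorems, Section 4 works out examples, and Section 5 discusses
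limitations. The regularity conditions and proofs are in the Appendices.

\section{Model and its identifiability}

\subsection{Model set-up}

We have $n$ independent copies $(Y_i,\bX_i,D_i)$ of $(Y,\bX,D)$, and $Y_i$ is seen
only when $D_i=1$. Let $\eta=\pr(D=1)\in(0,1)$, $n_1=\sum_iD_i$ and $n_0=n-n_1$.
Besides \eqref{logistic}, we assume
\begin{equation}\label{resp}
Y|D=1\sim G,\qquad \bX|(Y=y,D=1)\sim N(\nu_1+y\xi,\Sigma).
\end{equation}
This is an inverse regression model (Cook, 2007), and it restricts only the
completely observed data. With $r^2=\xi^\T\Sigma^{-1}\xi$, it gives
\[
\pr(dy|\bx,D=1)\propto\exp\{y\xi^\T\Sigma^{-1}(\bx-\nu_1)-r^2y^2/2\}G(dy).
\]
For a given $G$ we thus have a submodel of that of Liu et al.\ (2019). For binary
$Y$, \eqref{resp} is the normal discriminant model and the last display is a
logistic regression.

By \eqref{logistic}, the distribution of $(\bX,Y)$ given $D=0$ is that given
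$D=1$ tilted by $\exp(\bx^\T\beta+y\gamma)$. Write
$G_t(dy)\propto e^{ty}G(dy)$. Completing the square shows that
\begin{equation}\label{nonresp}
Y|D=0\sim G_\tau,\qquad \bX|(Y=y,D=0)\sim N(\nu_0+y\xi,\Sigma),
\end{equation}
where $\tau=\gamma+\xi^\T\beta$ and $\nu_0=\nu_1+\Sigma\beta$. We use
$(\eta,\nu_0,\tau)$ in place of $(\alpha^*,\beta,\gamma)$. Having no instrument
means that $\nu_0$ is free. In domain adaptation, \eqref{nonresp} would be called
a target shift combined with a location shift (Zhang et al., 2013).

Let $\kappa_j(t)$ be the $j$th cumulant of $G_t$, so that
$\kappa_j'=\kappa_{j+1}$. Then
\[
\mu=\mu(\tau)=\eta\kappa_1(0)+(1-\eta)\kappa_1(\tau).
\]
Fix $G$, $\eta$, a compact interval $\cT$ of positive length, and constants
$0<r_0<r_1$ and $\Lambda\ge1$. We consider two classes of distributions. In both,
$\tau\in\cT$, $r_0\le r\le r_1$, and $\nu_0,\nu_1$ are arbitrary. In $\cP_1$ the
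eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. In $\cP_2$, $\Sigma$ is any
positive definite matrix. The dimension $p=p_n\ge1$ is any sequence, and $c,C$
denote positive constants free of $n$, $p$ and the member of the class.

\subsection{Model identifiability}

The respondents identify $(G,\nu_1,\xi,\Sigma)$. Because $\nu_0$ is free, the
nonrespondents' covariates reveal $G_\tau$ only up to location. Let $F_\tau$
denote $G_\tau$ translated to have mean zero.

\begin{proposition}\label{ident}
Assume Condition A1 in Appendix 1.

(a) Two values $\tau<\tau'$ can produce the same distribution of the observed
data if and only if $F_\tau=F_{\tau'}$. This holds if and only if
\[
G(dy)=\exp\{-(\tau'-\tau)(y-y_0)^2/(2l)\}\,\Pi(dy)
\]
for some $y_0$, some $l>0$ and a measure $\Pi$ invariant under translation by
$l$. In particular, $\mu$ is identifiable if $Y$ is bounded on at least one side.

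(b) If the $F_\tau$, $\tau\in\cT$, are distinct, there is an integer $K\ge3$ with
\begin{equation}\label{embed}
\sum_{j=2}^K|\kappa_j(\tau)-\kappa_j(\tau')|\ge c|\tau-\tau'|
\qquad(\tau,\tau'\in\cT).
\end{equation}
\end{proposition}

A normal $G$ gives the non-identifiable linear model noted by Liu et al.\ (2019).
The form of $G$ in (a) is, on the logarithmic scale, the known description of the
laws for which length biasing is a change of scale (Pakes, 1996).

From now on $K$ is any fixed integer for which (b) holds. We define the
\emph{identification order}
\[
k=\min\{j\ge2:\ (\kappa_2,\ldots,\kappa_j)\text{ is one-to-one on }\cT\}\le K .
\]

\section{Inference in high dimensions}

\subsection{Cumulant matching}

A fixed linear combination $W$ of the covariates satisfies
\eqref{resp}--\eqref{nonresp} in dimension one, with some slope $a$. For $j\ge2$,
its $j$th cumulants in the two groups differ by
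$a^j\{\kappa_j(\tau)-\kappa_j(0)\}$. We therefore first reduce $\bX_i$ to a score
$W_i$.

In $\cP_1$, let $\hat\xi$ be the least squares slope of $\bX$ on $Y$ among the
first $\lfloor n_1/2\rfloor$ respondents. All other individuals receive the score
\[
W_i=\hat\xi^\T\bX_i/\|\hat\xi\|.
\]
In $\cP_2$, let $\bar y$ be the mean observed response and
$\tilde y_i=D_i(Y_i-\bar y)$. Let $\hat u_i$ be the residuals from the least
squares regression of $\tilde y_i$ on $(1,D_i,\bX_i)$ over all $n$ individuals.
Every individual receives the score
\[
W_i=h^{-1/2}(h\tilde y_i-\hat u_i),\qquad h=(n-p-2)/(n-3).
\]
This is a rescaled fitted value from which the average contribution of an
observation to its own fit has been removed.

Let $\hat a$ be the least squares slope of $W$ on $Y$ among the scored
respondents. Let $\hat d_j$ be the $j$th empirical cumulant of $W$ among the
nonrespondents minus that among the scored respondents. Define
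$\hat\kappa_j(t)$ as $\kappa_j(t)$ with $G$ replaced by the empirical distribution
of the observed responses. Our estimators are
\begin{align}
\hat\tau&=\arg\min_{t\in\cT}\sum_{j=2}^K
\big[\hat d_j-\hat a^j\{\hat\kappa_j(t)-\hat\kappa_j(0)\}\big]^2,\label{tauhat}\\
\hat\mu&=(n_1/n)\bar y+(n_0/n)\hat\kappa_1(\hat\tau).\label{muhat}
\end{align}
They require a one-dimensional search and no parametric form for $G$.

\subsection{Estimation of the response mean}

The squared slope of the score turns out to be at least of order
\[
\delta=\frac{n}{n+p}\quad\text{in }\cP_1,\qquad
\delta=\frac{(n-p)_+}{n}\quad\text{in }\cP_2 .
\]
This suggests measuring the separation of $\tau$ and $\tau'$ by
\[
\Delta_n(\tau,\tau')=\Big[n\sum_{j=2}^K\delta^j
\{\kappa_j(\tau)-\kappa_j(\tau')\}^2\Big]^{1/2}.
\]
Our first theorem shows that no use of the full data improves on this separation
by more than a constant factor.

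\begin{theorem}\label{main}
Assume Conditions A1--A3 in Appendix 1. Let $\cP$ be $\cP_1$ or $\cP_2$, and
suppose $n\delta^2\ge1$.

(1) Uniformly over $\cP$, $\Delta_n(\hat\tau,\tau)=O_p(1)$ and
$|\hat\mu-\mu|\le C|\hat\tau-\tau|+O_p(n^{-1/2})$.

(2) There is $s_0>0$ with the following property. If
$\Delta_n(\tau,\tau')\le s_0$, then for every test between the members of $\cP$
with parameter $\tau$ and those with parameter $\tau'$, the two maximal error
probabilities sum to at least $1-C\Delta_n(\tau,\tau')-o(1)$. The $o(1)$ term is
uniform in $\tau,\tau'$. In $\cP_1$ this holds even if $\Sigma=I$ is known.
\end{theorem}

Put $\omega_n(s)=\max\{|\tau-\tau'|:\Delta_n(\tau,\tau')\le s\}$. The derivative
of $\mu(\tau)$ is bounded away from zero, and $\omega_n(s)\ge csn^{-1/2}$ for
large $n$. Hence $\hat\mu$ has error at most $C\omega_n(L)$, with probability as
close to one as desired for large $L$. For a small $s$, every estimator has error
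at least $c\,\omega_n(s)$ with probability at least $1/3$ somewhere in $\cP$.
Section 4 evaluates these rates.

The lower bound allows $G$ and $\eta$ to be known. Its proof uses distributions
with $\beta^\T\Sigma\beta$ and $\gamma$ bounded, so it is not caused by vanishing
overlap. The next theorem answers the question of the Introduction.

\begin{theorem}\label{critical}
Assume Conditions A1--A3, and let $p=p_n$ be any sequence.

(1) A uniformly consistent estimator of $\mu$ exists over $\cP_1$ if and only if
$p=o(n^{1+1/k})$, and over $\cP_2$ if and only if $(n-p)/n^{1-1/k}\to\infty$.

(2) A uniformly root-$n$ consistent estimator exists over $\cP_1$ if and only if
$p=O(n)$, and over $\cP_2$ if and only if $\limsup p/n<1$.

In each case $\hat\mu$ is such an estimator whenever one exists.
\end{theorem}

Two comparisons show that these limits come from the lack of an instrument. Take
$\Sigma=I$ known, and let $\bar\bx_0$ and $\bar\bx_1$ be the covariate means of
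the two groups. First suppose that the first covariate is a known instrument,
with $\beta_1=0$ and $|\xi_1|\ge c$. The first entry of $\bar\bx_0-\bar\bx_1$
estimates $\xi_1\{\kappa_1(\tau)-\kappa_1(0)\}$, and the respondents estimate
$\xi_1$. So $\mu$ is root-$n$ estimable for every $p$.

Next suppose that $\gamma$ is known, as under ignorability, and $\|\beta\|\le C$.
Let $\tilde\xi$ be the slope of $\bX$ on $Y$ among all respondents, and let
$S=\sum_i\tilde y_i^2$. Given the indicators and responses,
$\tilde\xi\sim N(\xi,I/S)$ is independent of $\bar\bx_0-\bar\bx_1$. Therefore
$\|\tilde\xi\|^2-p/S$ and $\tilde\xi^\T(\bar\bx_0-\bar\bx_1)$ estimate
\[
r^2\qquad\text{and}\qquad\tau-\gamma+r^2\{\kappa_1(\tau)-\kappa_1(0)\}
\]
with errors $O_p(n^{-1/2}+p^{1/2}/n)$. The second quantity has derivative at
least one in $\tau$, so $\mu$ is consistently estimable for all $p=o(n^2)$. Both
arguments use a first moment of the nonrespondents, which carries no information
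on $\tau$ once $\beta$ and $\gamma$ are both free.

\subsection{Efficiency}

Suppose that $\Sigma$ is known, so that we may take $\Sigma=I$, and that
$\kappa_3$ has no zero in $\cT$. Let $\tilde\Sigma_0$ be the sample covariance
matrix of the nonrespondents' covariates, and put
\[
\tilde\kappa=\frac{\tilde\xi^\T(\tilde\Sigma_0-I)\tilde\xi}
{(\|\tilde\xi\|^2-p/S)^2}.
\]
Let $\tilde\tau$ minimize $|\hat\kappa_2(t)-\tilde\kappa|$ over $\cT$, and define
$\tilde\mu$ by \eqref{muhat} with $\tilde\tau$ in place of $\hat\tau$. Fix an
interior point $\tau_0$ of $\cT$ and a number $r\in(r_0,r_1)$. Write
$\rho_n=p/n^{3/2}$. Let $\mathcal N_n(M)$ consist of the distributions with
$\Sigma=I$, $|\tau-\tau_0|\le M\rho_n$ and $\big|\|\xi\|-r\big|\le n^{-1/4}$.

\begin{theorem}\label{eff}
Assume Conditions A1--A3 and that $\kappa_3\ne0$ on $\cT$. Suppose
$p/n\to\infty$ and $\rho_n\to0$, and let
\[
\sigma^2=\frac{2(1-\eta)\kappa_2^2(\tau_0)}
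{\eta^2r^8\kappa_2^2(0)\kappa_3^2(\tau_0)}.
\]
(1) For each $M$, $(\tilde\mu-\mu)/\rho_n\to N(0,\sigma^2)$ in distribution,
uniformly over $\mathcal N_n(M)$.

(2) Every sequence of estimators $\check\mu$ satisfies
\[
\lim_{M\to\infty}\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N_n(M)}
\e\min\{(\check\mu-\mu)^2/\rho_n^2,\,L\}\ge\sigma^2 .
\]
\end{theorem}

Substituting $n_1/n$, $\hat\kappa_j$, $\tilde\tau$ and $\|\tilde\xi\|^2-p/S$ for
$\eta$, $\kappa_j$, $\tau_0$ and $r^2$ estimates $\sigma^2$ consistently and gives
a Wald interval. In this regime $\tilde\xi$ is asymptotically orthogonal to
$\xi$. The theorem says that, in the minimax sense, the nonrespondents' variance
along this one direction nevertheless carries all the information about $\tau$.

\section{Examples}

\begin{description}
\item[(I)] \emph{Skewed responses.} Suppose $\kappa_3\neq0$ on $\cT$, as for a
Poisson, negative binomial or gamma $G$. Then $k=2$ and
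$\Delta_n(\tau,\tau')\asymp n^{1/2}\delta|\tau-\tau'|$. The minimax rate is
$(n\delta^2)^{-1/2}$.

\item[(II)] \emph{Binary responses.} Let $q=\pr(Y=1|D=0)$ range over an interval
with $1/2$ in its interior. Here $\kappa_2=q(1-q)$ and
$\kappa_3=\kappa_2(1-2q)$, so $k=3$. Since $q=(1-\kappa_3/\kappa_2)/2$, we have
$\Delta_n(\tau,\tau')\ge c(n\delta^3)^{1/2}|\tau-\tau'|$. The reverse inequality
holds, with another constant, for the pairs $(q,1-q)$. The minimax rate is
$(n\delta^3)^{-1/2}$.

In $\cP_1$ with $n^{4/3}\ll p\ll n^{3/2}$, Theorem \ref{main} shows that
$|q-1/2|$ is consistently estimable, while no test of $q$ against $1-q$ is
asymptotically better than guessing. In an election poll, one would learn the
margin among the nonrespondents but not who leads.

\item[(III)] \emph{Large orders.} Let $\cT=[0,1]$ and $j\ge2$. The standard normal
law satisfies $\int e^y(y-1)^idG=e^{1/2}\int y^idG$ for $i=0,\ldots,j$. Any
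finitely many integrals under a probability law can be matched by a finitely
supported law (Richter, 1957). Matching both sides of these equations gives a
bounded, hence identifiable, $G$ with $\kappa_i(0)=\kappa_i(1)$ for
$2\le i\le j$. Thus $k>j$. The critical exponent $1+1/k$ comes arbitrarily close
to one among bounded responses.
\end{description}
Table \ref{tab} collects the first two cases.

\begin{table}[!ht]
\centering
\caption{Minimax rates for $\mu$ and the exact ranges of consistent
estimation.\label{tab}}
\vspace{0.1in}
\begin{tabular}{l|cc|cc}\hline
&\multicolumn{2}{c|}{Well-conditioned $\Sigma$}
&\multicolumn{2}{c}{Unrestricted $\Sigma$}\\
Response&Rate&Range&Rate&Range\\\hline
Skewed&$n^{-1/2}+p/n^{3/2}$&$p\ll n^{3/2}$&$n^{1/2}/(n-p)$&$n-p\gg n^{1/2}$\\
Binary&$n^{-1/2}+p^{3/2}/n^{2}$&$p\ll n^{4/3}$&$n/(n-p)^{3/2}$&$n-p\gg n^{2/3}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

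The lower bounds hold in every model that contains ours. For instance, with a
binary response, two logistic regressions and $\pr(\bx|D=1)$ unspecified, no
estimator of $\mu$ is uniformly consistent in case (II) unless $n-p\gg n^{2/3}$.
The upper bounds use \eqref{resp}, which is a stronger assumption on the
covariates than Liu et al.\ (2019) need in fixed dimension. We have not determined
how far it can be relaxed. We also do not know the efficiency constant when $p/n$
has a finite positive limit or when $\Sigma$ is unknown. All results here are
asymptotic, and we have not studied finite-sample performance.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix 1: Regularity conditions for $G$}

\begin{enumerate}
\item[(A1)] $G$ is not a point mass, and $\int e^{ty}G(dy)<\infty$ for $t$ in an
open interval containing $0$ and $\{2\tau:\tau\in\cT\}$.
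\item[(A2)] The distributions $F_\tau$, $\tau\in\cT$, are distinct.
\item[(A3)] There is $\ell>0$ such that
$F_\tau\{(u+\ell,\infty)\}\le F_\tau\{(u,\infty)\}/2$ for all $u\ge0$ and
$\tau\in\cT$. The same holds for the reflection of $F_\tau$ about zero.
\end{enumerate}
Condition A2 is identifiability. Condition A3 is used only in the lower bounds.
It is automatic for a bounded tail. It holds for the upper tail of the gamma
family, whose hazard is bounded below beyond the mean, and of the Poisson and
negative binomial families, whose ratios of successive probabilities are
eventually bounded by a constant less than one.

\section*{Appendix 2: Proof of Proposition 1}

Convolution with a normal law is one-to-one, so the observed data determine
exactly the respondents' law, $\eta$, and the law of $\nu_0+Y\xi$ given $D=0$.
As $\xi\ne0$ and $\nu_0$ is free, $\tau$ and $\tau'$ are equivalent if and only if
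$G_{\tau'}$ is a translate of $G_\tau$. The translation is
$l=\kappa_1(\tau')-\kappa_1(\tau)>0$, and the condition reads
$G(dy-l)=C_0e^{(\tau'-\tau)y}G(dy)$ for some $C_0>0$. The function
$\phi(y)=\exp\{-(\tau'-\tau)(y-y_0)^2/(2l)\}$ satisfies
$\phi(y-l)=C_0e^{(\tau'-\tau)y}\phi(y)$ for exactly one $y_0$. The condition is
therefore the invariance of $G/\phi$. A nonzero invariant measure has support
unbounded in both directions. This proves (a).

For (b), consider the continuous functions
$\int_0^1\kappa_{j+1}\{\tau+s(\tau'-\tau)\}ds$, $j\ge2$, on $\cT^2$. They are the
divided differences of the $\kappa_j$. They have no common zero off the diagonal,
because the $F_\tau$ are distinct and determined by their moments. A common zero
on the diagonal would make $G$ normal and all the $F_\tau$ equal. By compactness,
finitely many of them have no common zero, which gives \eqref{embed}.\qed

\section*{Appendix 3: Preparation for proving Theorems 1--3}

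We take $n$ large and $n\delta^2\ge1$. A function is called smooth if it and its
derivatives of all orders are bounded. A measurable function with values in a
compact interval can be approximated, in $L^2$ of any probability measure, by
smooth functions with values in that interval. It is therefore enough to consider
smooth tests and estimators. In this appendix $Y_i$ denotes the response minus its
population mean within its group, and $\bfe_i$ is the $i$th coordinate vector.

\subsection*{Two lemmas on integration by parts}

The first lemma is a form of the isometry of Bargmann (1961).

\begin{lemma}\label{fock}
Let $\varepsilon\sim N(0,I_N)$, and let $Z$ have $N$ independent standard complex
normal entries. Given finitely many real polynomials $Q_s$ and vectors
$h_s\in\mathbb R^N$, there is a function $V$ of $\varepsilon$ such that, for all
$x$ and all smooth $f$,
\[
\sum_s\e\{Q_s(\nabla)f\}(x+h_s+\varepsilon)=\e\{f(x+\varepsilon)V\},\qquad
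\e V^2=\e\Big|\sum_sQ_s(Z)\exp(h_s^\T Z)\Big|^2 .
\]
\end{lemma}

\begin{proof}
Put $E_h=\exp(h^\T\varepsilon-\|h\|^2/2)$. Then
$\e f(x+h+\varepsilon)=\e\{f(x+\varepsilon)E_h\}$ and
$\e(E_hE_{h'})=\exp(h^\T h')=\e\{\exp(h^\T Z)\exp(h'^\T\bar Z)\}$. Take
$V=\sum_sQ_s(\nabla_h)E_h|_{h=h_s}$ and differentiate these identities.
\end{proof}

We call $\sum_sQ_s(z)\exp(h_s^\T z)$ the \emph{symbol} of the left-hand side.

For $\tau,\tau'\in\cT$ and $0<t<1$, put $F^t=(1-t)F_\tau+tF_{\tau'}$. The next
lemma is a cumulant expansion in the style of Barbour (1986). Its remainders are
evaluated within a bounded distance of $Y$, even if $Y$ is discrete or unbounded.

\begin{lemma}\label{peano}
There is a constant $\ell'$ such that the following holds. Let $U$ be uniform on
$[-\ell',\ell']$ and independent of $Y$. There are functions $w_1,w_3,w$ and
numbers $c_j$ such that, whenever all derivatives of $\psi$ grow at most
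polynomially,
\begin{align}
\e\{Y\psi(Y)\}&=\e(w_1\psi')(Y+U),&&Y\sim F^t,\label{p1}\\
\frac{d}{d\tau}\int\psi\,dF_\tau&=\frac{\kappa_3(\tau)}2\e\psi''(Y)
+\e(w_3\psi''')(Y+U),&&Y\sim F_\tau,\label{p2}\\
\int\psi\,d(F_{\tau'}-F_\tau)&=\sum_{j=2}^Kc_j\e\psi^{(j)}(Y)
+\e(w\psi^{(K+1)})(Y+U),&&Y\sim F^t.\label{p3}
\end{align}
Here $|w_1(u)|+|w_3(u)|\le C(1+|u|)$ and, for every fixed $N$,
\begin{equation}\label{cw}
|c_j|\le C\sum_{i=2}^j|\kappa_i(\tau)-\kappa_i(\tau')|,\qquad
\e\{w^2(Y+U)(1+|Y|)^N\}\le \frac{C(\tau-\tau')^2}{t(1-t)}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mathcal L\psi=\sum_{j<J}\int\psi^{(j)}dm_j$, for signed measures
$m_j$ with all moments, vanishes on polynomials of degree less than $J$. Taylor's
formula at zero with integral remainder gives
$\mathcal L\psi=\int\psi^{(J)}(u)\phi(u)du$, where
\[
|\phi(u)|\le\sum_{j<J}\int_{y>u}(1+y-u)^J\,d|m_j|(y)\qquad(u>0).
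\]
The case $u<0$ is symmetric, here and below. Condition A3 gives
$F_s\{(u+i\ell,\infty)\}\le2^{1-i}F_s\{(u,u+\ell]\}$ for $i\ge0$. Hence
\begin{equation}\label{tail}
\int_{y>u}(1+y)(1+y-u)^JdF_s(y)\le C(1+u)F_s\{(u,u+\ell]\}.
\end{equation}
Let $\ell'$ be $\ell$ plus the length of $\kappa_1(\cT)$. Under $F_s$, the density
of $Y+U$ is $g_s(u)=F_s([u-\ell',u+\ell'])/(2\ell')$, so the right side of
\eqref{tail} is at most $C(1+u)g_s(u)$. Direct differentiation gives
\begin{equation}\label{dF}
\frac{d}{ds}\int\psi\,dF_s=\int\{y\psi(y)-\kappa_2(s)\psi'(y)\}dF_s(y).
\end{equation}
The left side of \eqref{p1} vanishes on constants. By \eqref{dF}, the left side of
\eqref{p2} minus the first term on its right vanishes on quadratics. Dividing the
corresponding kernels $\phi$ by the density of $Y+U$ yields $w_1$ and $w_3$.

For \eqref{p3}, define $c_j$ by the power series
\[
\sum_{j}c_jz^j=\int e^{zy}d(F_{\tau'}-F_\tau)\Big/\int e^{zy}dF^t .
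\]
Then $c_0=c_1=0$. The first bound in \eqref{cw} holds because moments are
polynomials in cumulants, and it implies $|c_j|\le C|\tau-\tau'|$. The left side
of \eqref{p3} minus the sum on its right is $O(z^{K+1})$ for $\psi(y)=e^{zy}$, so
it vanishes on polynomials of degree at most $K$. Write the left side as the
integral of \eqref{dF} from $\tau$ to $\tau'$. For $s$ between $\tau$ and $\tau'$
we have $G_s\le C(G_\tau+G_{\tau'})$, and so
$F_s\{(u,u+\ell]\}\le C(g_\tau+g_{\tau'})(u)$ by the choice of $\ell'$. With
\eqref{tail}, this gives
\[
|\phi(u)|\le C|\tau-\tau'|(1+|u|)(g_\tau+g_{\tau'})(u).
\]
The function $w=\phi/\{(1-t)g_\tau+tg_{\tau'}\}$ then satisfies \eqref{cw}.
\end{proof}

\subsection*{A mixture experiment in $\cP_1$}

Fix $r\in(r_0,r_1)$. Take $\Sigma=I$, $\nu_1=-\kappa_1(0)\xi$ and
$\nu_0=-\kappa_1(\tau)\xi$, so that $\bX_i=Y_i\xi+\varepsilon_i$. If $p\le n$, fix
$\xi$ with norm $r$. If $p>n$, draw $\xi$ from $N(0,r^2I/p)$. Then
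$\|\xi\|=r+O_p(p^{-1/2})$, so restricting this prior to
$|\|\xi\|-r|\le n^{-1/4}$ changes all probabilities by $o(1)$. We may therefore
use the unrestricted prior.

Let $\cB$ consist of the indicators and the respondents' data. Its law does not
involve $\tau$. Given $\cB$, we have $\xi\sim N(\bar\xi,\lambda I)$; put
$a=\|\bar\xi\|$. If $p\le n$, then $\lambda=0$, $a=r$ and $\delta\ge1/2$. If
$p>n$, then $\lambda=(p/r^2+S_1)^{-1}$ with $S_1=\sum_iD_iY_i^2$. Given $S_1$,
the vector $\bar\xi$ is $N\{0,(r^2/p-\lambda)I\}$, and
$r^2/p-\lambda\le r^4S_1/p^2$. Thus
\begin{equation}\label{a2}
a^2\le\{1+o_p(1)\}\,r^4\eta\kappa_2(0)\,n/p\qquad(p>n).
\end{equation}
In both cases, since $\lambda\le r^2/\max(n,p)$, with probability tending to one
\begin{equation}\label{good}
a^2\le C\delta,\qquad\lambda^2p\le C\delta/n,\qquad
\e\{\exp(2\ell'^2\|\xi\|^2)|\cB\}\le C .
\end{equation}

Condition on such a $\cB$, and label the nonrespondents $1,\ldots,n_0$. Let the
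entries of $\bY=(Y_1,\ldots,Y_{n_0})$ be independent with law $F^t$; the choice
$\tau'=\tau$ covers $F_\tau$. For a smooth function $f$ of
$(\bX_1,\ldots,\bX_{n_0})$, write $\|f\|^2=\e f^2$ and
$\Psi(y)=\e(f|\bY=y)$, defined for every real vector $y$. With
$\partial_i=\partial/\partial y_i$, set
\begin{equation}\label{Ij}
I_j=\sum_{i=1}^{n_0}\e(\partial_i^j\Psi)(\bY),\qquad
I_j(w)=\sum_{i=1}^{n_0}\e\{w(Y_i+U)(\partial_i^j\Psi)(\bY+U\bfe_i)\},
\end{equation}
and $\bar w^2=\e\{w^2(Y_1+U)(1+|Y_1|)^{2j}\}$. Let $H_j$ be the monic Hermite
polynomial of degree $j$, and put
$V_j=a^j\sum_{i=1}^{n_0}H_j(\bar\xi^\T\varepsilon_i/a)$.

\begin{lemma}\label{key}
Under \eqref{good}, for each fixed $j\ge2$ and each function $w$,
\begin{gather*}
|I_j|\le C(n\delta^j)^{1/2}\|f\|,\qquad
|I_j(w)|\le C\bar w(n\delta^j)^{1/2}\|f\|,\\
|I_j-\e(fV_j)|\le C(n\delta^{j+1})^{1/2}\|f\| .
\end{gather*}
\end{lemma}

\begin{proof}
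\emph{Step 1: derivatives.} Let $Q$ be a polynomial in
$z_1,\ldots,z_{n_0}\in\mathbb C^p$ whose coefficients may be polynomials in $y$.
Put
\[
\langle Q\rangle(y)=\e\{Q(\nabla)f\}
(y_1\xi+\varepsilon_1,\ldots,y_{n_0}\xi+\varepsilon_{n_0}),
\]
where $z_i$ stands for the gradient in the $i$th argument. Define
\[
A_i=\bar\xi^\T z_i,\qquad B_{il}=\lambda z_i^\T z_l,\qquad
L_i=A_i+\sum_ly_lB_{il}.
\]
Differentiating in $y_i$ and then integrating by parts in the normal vector $\xi$
gives
\begin{equation}\label{rule}
\partial_i\langle Q\rangle=\langle L_iQ+\partial_iQ\rangle .
\end{equation}
Now $\Psi=\langle1\rangle$ and $\partial_lL_i=B_{il}$. So $\partial_i^j\Psi$ is
$\langle L_i^j\rangle$ plus a fixed linear combination of the
$\langle L_i^{j-2s}B_{ii}^s\rangle$ with $1\le s\le j/2$.

\emph{Step 2: a counting bound.} Consider a sum over
$(i_1,\ldots,i_v)\in\{1,\ldots,n_0\}^v$ of terms
$\e\{\chi\langle Q\rangle(\bY+U\bfe_{i_1})\}$, or the same without the shift.
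Here $Q$ is a product of $v_A$ factors $A$ and $v_B$ factors $B$. Their subscripts
are taken from $i_1,\ldots,i_v$ by a fixed rule that uses each index at least
once. The weight $\chi$ depends on the indices and on $(\bY,U)$, and
$\e\chi^2\le\bar\chi^2$. We claim that the square of the sum is at most
\begin{equation}\label{count}
C\bar\chi^2\,n^v\delta^{v_A}(\delta/n)^{v_B}\|f\|^2 .
\end{equation}
Condition on $(\bY,U,\xi)$ and apply Lemma \ref{fock} at $x=(Y_l\xi)_l$. The
symbol is $\sum\chi Q(z)\exp(U\xi^\T z_{i_1})$. Each summand is an entire function
of the vectors $z_l$ with $l\in\{i_1,\ldots,i_v\}$, and it vanishes when any one
of them is zero. By rotation invariance it has mean zero in each such $Z_l$, with
the others held fixed. Summands with different index sets are therefore
orthogonal. At most $v^v$ summands share an index set, so the second moment of the
symbol is at most $v^v$ times the sum of the second moments of its summands.

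For fixed $s$, the $L^s$ norm of $A_i(Z)$ is at most $Ca$. That of $B_{il}(Z)$ is
at most $C\lambda p^{1/2}$, because $Z_i^\T Z_l$ is a sum of $p$ independent
centred variables. This includes $i=l$, as the square of a standard complex normal
variable has mean zero. Also
$\{\e_Z|\exp(U\xi^\T Z_i)|^4\}^{1/2}\le\exp(2\ell'^2\|\xi\|^2)$. H\"older's
inequality, \eqref{good} and the independence of $\xi$ and $(\bY,U)$ bound the
second moment of each summand by $C\bar\chi^2\delta^{v_A}(\delta/n)^{v_B}$. The
Cauchy--Schwarz inequality now gives \eqref{count}.

\emph{Step 3: the three bounds.} In \eqref{count}, an index contributes $n$, a
factor $A$ contributes $\delta$, and a factor $B$ contributes $\delta/n$. On
expansion, a factor $L$ becomes either an $A$ or a $B$ with a new index, and the
multiplier $y_l$ joins the weight. Either way it contributes $\delta$. Thus
$\sum_iL_i^{j-2s}B_{ii}^s$ contributes $n\delta^j(n\delta)^{-s}$. The weights
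have second moments at most $C$ in $I_j$ and at most $C\bar w^2$ in $I_j(w)$. This
proves the first two bounds.

Since $(n\delta)^{-1}\le\delta$, the terms with $s\ge1$ are within the error of
the third bound. By the construction in Lemma \ref{fock},
$\sum_i\e\langle A_i^j\rangle(\bY)=\e(fV_j)$. It remains to treat
\[
L_i^j-A_i^j=\sum_ly_lB_{il}M_i,\qquad M_i=\sum_{s=0}^{j-1}A_i^sL_i^{j-1-s}.
\]
Applying \eqref{p1} in the variable $Y_l$, and then \eqref{rule}, gives
\[
\sum_i\e\langle L_i^j-A_i^j\rangle(\bY)=\sum_{i,l}\e\big\{w_1(Y_l+U)
\langle B_{il}L_lM_i+B_{il}\partial_lM_i\rangle(\bY+U\bfe_l)\big\}.
\]
The first part contributes $n^2(\delta/n)\delta^{j}=n\delta^{j+1}$. The second
contributes $n^2(\delta/n)^2\delta^{j-2}=\delta^j$, which is smaller.
\end{proof}

Write $\e_t$ for the conditional expectation given $\cB$ when the nonrespondents'
centred responses have law $F^t$. Differentiating the product measure and applying
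\eqref{p3} in each coordinate gives
\begin{equation}\label{path}
\frac{d}{dt}\e_tf=\sum_{j=2}^Kc_jI_j+I_{K+1}(w).
\end{equation}

\subsection*{A mixture experiment in $\cP_2$}

Label $\tau$ and $\tau'$ so that
$2c_2=\kappa_2(\tau')-\kappa_2(\tau)\le0$, and put
$\sigma_t^2=1-2tc_2(1-\eta)r^2\ge1$. Let the first $p-1$ covariates be standard
normal and independent of $(Y,D)$, and let
\[
X_{ip}=\sum_{l<p}\zeta_lX_{il}+rY_i+\sigma_t\varepsilon_i .
\]
The nonrespondents' $Y_i$ have law $F^t$. For every $\zeta$, the endpoints $t=0$
and $t=1$ satisfy \eqref{resp}--\eqref{nonresp} with parameters $\tau$ and
$\tau'$, and with $\xi^\T\Sigma^{-1}\xi=r^2/\sigma_t^2$. Both belong to $\cP_2$ if
$|c_2|$ is small. This holds when $\Delta_n(\tau,\tau')\le s_0$ for a small $s_0$,
because $2|c_2|\le\Delta_n(\tau,\tau')$.

Let $\cB$ now consist of the indicators, the observed responses and the first
$p-1$ columns of the covariate matrix. Its law is free of $t$. Let $P$ be the
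projection of $\mathbb R^n$ onto the orthogonal complement of these columns. Draw
$\zeta$ from $N(0,MI)$. The component of the last column in the span of the others
is a nondegenerate normal vector in that span, with covariance proportional to
$M$, plus a shift free of $M$. As $M\to\infty$ for fixed $n$, deleting the shift
changes the joint law by a vanishing amount in total variation, by dominated
convergence. Up to an error $1/n$, we may therefore assume that only $\cB$ and
$Px$ are observed, where $x=r\bY+\sigma_t\varepsilon\in\mathbb R^n$ and $\bY$ now
lists all $n$ centred responses.

Condition on $\cB$, and let $f(x)=f(Px)$ be smooth with $|f|\le1$. Define $\Psi$,
$I_j$ and $I_j(w)$ as in \eqref{Ij}. By the heat equation, the dependence of
$\sigma_t$ on $t$ adds $-c_2(1-\eta)\sum_{i=1}^n\e(\partial_i^2\Psi)(\bY)$ to the
derivative of $\e_tf$. So \eqref{path} holds again if we redefine
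$I_2=\sum_{i=1}^n(\eta-D_i)\e(\partial_i^2\Psi)(\bY)$.

\begin{lemma}\label{key2}
There are functions $R_2,\ldots,R_{K+1}$ of $\cB$, free of $f$ and $t$, with
$\e R_j^2\le Cn\delta^j$, such that $|I_j|\le R_j$ for $j\le K$ and
$|I_{K+1}(w)|\le\bar wR_{K+1}$.
\end{lemma}

\begin{proof}
Write $\sigma_t\varepsilon$ as a standard normal vector plus an independent
remainder. Apply Lemma \ref{fock} conditionally on that remainder and on
$(\bY,U)$. Since $f(x)=f(Px)$, the derivative $\partial_i$ may be given the symbol
$r(Pz)_i$, and the shift $U\bfe_i$ the symbol $\exp\{rU(Pz)_i\}$. Moreover
\[
\e_Z\big\{(PZ)_i^j\,\overline{(PZ)_l^{j'}}\big\}=j!\,P_{il}^j\,I(j=j').
\]
We may thus take
\[
R_2^2=C\sum_{i,l=1}^n(\eta-D_i)(\eta-D_l)P_{il}^2,\qquad
R_3^2=C\sum_{i,l}P_{il}^3,\qquad R_j^2=C\sum_{i,l}|P_{il}|^j\quad(j\ge4),
\]
where the last two sums are over nonrespondents. This includes $j=K+1\ge4$.
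There, expanding the exponentials replaces $j!P_{il}^j$ by
$\sum_{s\ge0}(j+s)!(s!)^{-2}(rU)^{2s}P_{il}^{j+s}$, whose modulus is at most
$C|P_{il}|^j$, and $\e|w(Y_i+U)w(Y_l+U)|\le\bar w^2$.

The projection $P$ is uniformly distributed, has rank $n-p+1\le2n\delta$, and is
independent of the indicators. Hence $P_{ii}$ is a beta variable with
$\e P_{ii}^j\le C\delta^j$. Given $P_{ii}$, the rest of row $i$ is spherically
symmetric with squared length $P_{ii}(1-P_{ii})$. For $i\ne l$, therefore,
$P_{il}$ is symmetric and $\e|P_{il}|^j\le C(\delta/n)^{j/2}$. The diagonal terms
of $R_j^2$ have total mean at most $Cn\delta^j$. The off-diagonal terms have mean
zero for $j=2$ and $j=3$. For $j\ge4$ their total mean is at most
\[
Cn^2(\delta/n)^{j/2}=Cn\delta^j\cdot n(n\delta)^{-j/2}\le Cn\delta^j,
\]
because $n\delta\ge n^{1/2}$.
\end{proof}

\section*{Appendix 4: Proof of Theorem 1}

\subsection*{The upper bound}

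Here the responses are not centred, and all stochastic orders are uniform over
$\cP$. Let $H(t)$ be the empirical value of $\int y^ie^{ty}dG$ minus the true
value. Given $n_1$, Condition A1 shows that $\e|H(t)|+\e|H'(t)|\le Cn_1^{-1/2}$
on $\cT\cup\{0\}$. Since $\sup_{\cT}|H|\le|H(t_0)|+\int_{\cT}|H'|$ for
$t_0\in\cT$, it follows that
\begin{equation}\label{kap}
\max_{j\le K}\sup_{t\in\cT\cup\{0\}}|\hat\kappa_j(t)-\kappa_j(t)|=O_p(n^{-1/2}).
\end{equation}

We claim that both scores can be represented as
\begin{equation}\label{rep}
W_i=b_{0,D_i}+(a+b_1D_i)Y_i+b_2\varepsilon_i+b_3g_i .
\end{equation}
Here the $\varepsilon_i$ and $g_i$ are independent standard normal variables,
independent of the indicators and of the scored responses. The coefficients may
depend on all these variables. They satisfy $a,b_2,b_3=O_p(1)$,
$b_1=O_p(n^{-1/2})$ and $\pr(a^2\ge c\delta)\to1$.

In $\cP_1$, take $b_1=b_3=0$ and $a=\hat\xi^\T\xi/\|\hat\xi\|$; then
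$b_2^2\le\Lambda$. Given the responses, $\hat\xi\sim N(\xi,\Sigma/S')$, where
$S'/n\to\eta\kappa_2(0)/2$ in probability. Thus
$\hat\xi^\T\xi=\|\xi\|^2+O_p(n^{-1/2})$, and $\|\hat\xi\|^2\le C(1+p/n)$ with
probability tending to one. Since $c\le\|\xi\|\le C$, the claim follows.

In $\cP_2$, the residuals are unchanged by invertible linear maps and by
group-specific shifts of the covariates. We may therefore assume that the first
covariate is $rY_i+\varepsilon_i$ and that the others are independent standard
normal noise. Let $v\in\mathbb R^n$ be the first column with its two group means
removed. Put
\[
\theta=v^\T\tilde y/\|v\|^2,\qquad y^\perp=\tilde y-\theta v .
\]
Up to $o_p(1)$, the quantities $\|\tilde y\|^2/n$, $v^\T\tilde y/n$ and
$\|v\|^2/n$ equal
\[
\eta\kappa_2(0),\qquad r\eta\kappa_2(0),\qquad
1+r^2\{\eta\kappa_2(0)+(1-\eta)\kappa_2(\tau)\}.
\]
So $\theta$, $\|v\|^2/n$ and $\|y^\perp\|^2/n$ lie in $[c,C]$ with probability
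tending to one.

Let $\mathcal V$ be the orthogonal complement of $v$ and the two group indicators;
it has dimension $n-3$. Given the indicators, responses and first covariate, the
residual space is a uniform subspace of $\mathcal V$ of dimension $n-p-2$. The
vector $\hat u$ is the projection of $y^\perp$ onto it. By rotation invariance,
\[
\hat u=\hat h\,y^\perp+\{\hat h(1-\hat h)\}^{1/2}\|y^\perp\|\,g^\perp/\|g^\perp\|.
\]
Here $\hat h$ has the beta distribution with parameters $(n-p-2)/2$ and $(p-1)/2$,
and equals one if $p=1$. The vector $g^\perp$ is the projection of an independent
$g\sim N(0,I_n)$ onto the complement of $y^\perp$ in $\mathcal V$. Consequently
\[
W=h^{1/2}\theta v+h^{-1/2}(h-\hat h)y^\perp+b_3g^\perp,\qquad
b_3^2=\frac{\hat h(1-\hat h)\|y^\perp\|^2}{h\|g^\perp\|^2}.
\]
The variable $\hat h$ has mean $h$ and variance at most $2h/(n-1)$. So
$b_3=O_p(1)$, and the coefficient of $y^\perp$ is $O_p(n^{-1/2})$. Also $g-g^\perp$
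consists of group constants and $O_p(n^{-1/2})$ multiples of $v$ and $y^\perp$.
This gives \eqref{rep} with $a=rh^{1/2}\theta+O_p(n^{-1/2})$. Since $h/\delta\to1$
and $n\delta\to\infty$, the claim follows.

Within each group, the joint empirical cumulants of $(Y_i,\varepsilon_i,g_i)$
differ from the population cumulants by $O_p(n^{-1/2})$. Cumulants are
multilinear, so the randomness of the coefficients in \eqref{rep} is harmless.
For $j\ge2$, the $j$th empirical cumulant of $W$ among the nonrespondents is
\[
a^j\kappa_j(\tau)+(b_2^2+b_3^2)I(j=2)+O_p(n^{-1/2}).
\]
The same holds for the scored respondents with $\kappa_j(0)$, and likewise
$\hat a=a+O_p(n^{-1/2})$. By \eqref{kap}, the $j$th bracket in \eqref{tauhat} is
$a^j\{\kappa_j(\tau)-\kappa_j(t)\}+O_p(n^{-1/2})$, uniformly in $t$. Comparing
$t=\hat\tau$ with $t=\tau$ gives
$|a|^j|\kappa_j(\hat\tau)-\kappa_j(\tau)|=O_p(n^{-1/2})$ for $2\le j\le K$. Hence
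$\Delta_n(\hat\tau,\tau)=O_p(1)$. The bound for $\hat\mu$ follows from
\eqref{kap} and $n_1/n-\eta=O_p(n^{-1/2})$.

\subsection*{The lower bound}

Let $0\le f\le1$, and integrate \eqref{path} over $0<t<1$. We use \eqref{cw},
the integrability of $\{t(1-t)\}^{-1/2}$, and Lemma \ref{key} or \ref{key2}.
After averaging over $\cB$, the total variation distance between the two mixtures
is at most
\[
Cn^{1/2}\Big\{\sum_{j=2}^K\delta^{j/2}\sum_{i=2}^j|\kappa_i(\tau)-\kappa_i(\tau')|
+\delta^{(K+1)/2}|\tau-\tau'|\Big\}+o(1).
\]
By \eqref{embed} and $\delta\le1$, this is at most $C\Delta_n(\tau,\tau')+o(1)$.
The maximal error probabilities of a test are at least its error probabilities
under the two mixtures, and these sum to at least one minus that distance.\qed

\section*{Appendix 5: Proof of Theorem 2}

In both classes, the condition in (1) is $n\delta^k\to\infty$ and the condition in
(2) is $\liminf\delta>0$.

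If $n\delta^k\to\infty$, Theorem \ref{main}(1) gives
$\kappa_j(\hat\tau)-\kappa_j(\tau)=o_p(1)$ for $2\le j\le k$. The map
$(\kappa_2,\ldots,\kappa_k)$ is continuous and one-to-one on a compact set, so
$\hat\tau$ and $\hat\mu$ are uniformly consistent. If $\liminf\delta>0$, the same
theorem and \eqref{embed} give the root-$n$ rate.

For necessity we may pass to subsequences. Appending independent standard normal
covariates maps each class into the same class in a higher dimension. So whenever
$n\delta^2<1$, we may lower $p$ to the largest value with $n\delta^2\ge1$. For that
value $n\delta^2\le2$, and both conditions still fail. We therefore assume
$n\delta^2\ge1$.

We always have $\Delta_n(\tau,\tau')\le Cn^{1/2}\delta|\tau-\tau'|$. By Theorem
\ref{main}(2), the error of any estimator is at least $c(n\delta^2)^{-1/2}$ with
probability at least $1/3$ somewhere in the class. This proves necessity in (2),
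and in (1) when $k=2$.

Now let $k\ge3$ and $n\delta^k=O(1)$, so that $\delta\to0$. Choose $\tau\ne\tau'$
with $\kappa_j(\tau)=\kappa_j(\tau')$ for $2\le j<k$. Then
$\Delta_n(\tau,\tau')$ is bounded but need not be small, and a finer argument is
required. In \eqref{path}, $c_j=0$ for $j<k$, and
$c_k=\{\kappa_k(\tau')-\kappa_k(\tau)\}/k!$. Since $n\delta^{k+1}\to0$, Lemmas
\ref{key} and \ref{key2} give, for $0\le f\le1$,
\begin{equation}\label{ode}
\Big|\frac{d}{dt}\e_tf-\e_t(fV)\Big|\le\frac{o_p(1)}{\{t(1-t)\}^{1/2}} ,
\end{equation}
where the $o_p(1)$ term is a function of $\cB$. In $\cP_1$, $V=c_kV_k$. In
$\cP_2$ we have $\sigma_t=1$, and $V$ is the variable of Lemma \ref{fock} with
symbol $c_kr^k\sum_{i\le n_0}(Pz)_i^k$. That is, $V$ is the $k$-fold Wiener
integral of $c_kr^k\sum_{i\le n_0}(P\bfe_i)^{\otimes k}$. In both cases the
conditional law of $V$ is free of $t$, and $\e(V^2|\cB)=O_p(1)$. In $\cP_2$ we
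also have $\max_iP_{ii}=o_p(1)$, because $\e\sum_iP_{ii}^{k+1}\le Cn\delta^{k+1}$.

Suppose that a uniformly consistent estimator exists. It gives tests whose two
errors tend to zero. By Markov's inequality we can choose values of $\cB$, and
smooth tests $f$, along which $\e_0f\to0$, $\e_1f\to1$, $n_0\to\infty$, $\e V^2$
is bounded, and the $o_p(1)$ terms above tend to zero. Pass to a subsequence along
which $\e V^2\to s^2\ge0$.

We claim that $V\to N(0,s^2)$ in distribution. In $\cP_1$ this is the central
limit theorem. In $\cP_2$ we use the theorem of Nualart and Peccati (2005): Wiener
integrals of a fixed order $k$ with convergent variances are asymptotically normal
if the contractions of orders $j=1,\ldots,k-1$ of their kernels tend to zero in
norm. Let $P_{(j)}=(P_{il}^j)_{i,l\le n_0}$. This matrix is positive semidefinite,
with norm at most $(\max_iP_{ii})^{j-1}$ by Schur's inequality for entrywise
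products. Up to a constant, the squared norm of the $j$th contraction is
\[
\operatorname{tr}\{(P_{(j)}P_{(k-j)})^2\}
\le\|P_{(j)}\|\,\|P_{(k-j)}\|\operatorname{tr}(P_{(j)}P_{(k-j)})
\le C(\max_iP_{ii})^{k-2}\,\e V^2\to0 .
\]
This proves the claim.

For every $b>0$ we have $\e_t(fV)\le b\,\e_tf+\e(V-b)_+$. Gronwall's inequality
applied to \eqref{ode} gives
\[
\e_1f\le e^b\{\e_0f+\e(V-b)_++o(1)\}.
\]
The variables $V$ are bounded in $L^2$, so in the limit
$1\le e^b\,\e(sN-b)_+$, where $N$ is standard normal. The right side tends to zero
as $b\to\infty$. This contradiction completes the proof.\qed

\section*{Appendix 6: Proof of Theorem 3}

We start with (1). Both $n^{-1/2}$ and $p^{1/2}/n$ are $o(\rho_n)$. Given the
responses, $\tilde\xi\sim N(\xi,I/S)$, and $S/n\to\eta\kappa_2(0)$ in probability.
Hence both $\tilde\xi^\T\xi$ and $\|\tilde\xi\|^2-p/S$ equal
$\|\xi\|^2+o_p(\rho_n)$. With $u=\tilde\xi/\|\tilde\xi\|$ and $a=u^\T\xi$, we
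obtain $a^2=\{1+o_p(1)\}r^4\eta\kappa_2(0)n/p$, which tends to zero.

Given the indicators and the respondents' data, the nonrespondents' values of
$u^\T\bX_i$ are a constant plus independent copies of $aY+N(0,1)$. Therefore
\[
u^\T\tilde\Sigma_0u=1+a^2\kappa_2(\tau)+(2/n_0)^{1/2}N_n,
\]
where $N_n\to N(0,1)$ in distribution. It follows that
\[
\tilde\kappa=\kappa_2(\tau)
+\frac{\{2/(1-\eta)\}^{1/2}}{r^4\eta\kappa_2(0)}\,\rho_nN_n+o_p(\rho_n).
\]
Since $\tau_0$ is interior and $\kappa_2$ is strictly monotone, \eqref{kap} gives
$\kappa_2(\tilde\tau)=\tilde\kappa+O_p(n^{-1/2})$. The delta method yields
\[
\tilde\mu-\mu=(1-\eta)\frac{\kappa_2(\tau_0)}{\kappa_3(\tau_0)}
\{\tilde\kappa-\kappa_2(\tau)\}+o_p(\rho_n).
\]
All steps are uniform over $\mathcal N_n(M)$, which proves (1).

For (2), use the mixture experiment in $\cP_1$, with $\tau$ ranging over
$[\tau_0-M\rho_n,\tau_0+M\rho_n]$. Projecting $\check\mu$ onto the range of $\mu$
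over this interval does not increase the loss. It makes the normalized loss at
most $CM^2$, so the truncation is inactive for large $L$. For the same reason we
may ignore events of probability $o(1)$, including the event that $\xi$ violates
the constraint in $\mathcal N_n(M)$.

Write $\e_\tau$ for expectation given $\cB$. By \eqref{p2},
$d(\e_\tau f)/d\tau=\kappa_3(\tau)I_2/2+I_3(w_3)$. Since $\e V_2^2=2n_0a^4$, with
$a=\|\bar\xi\|$, Lemma \ref{key} gives
\[
\Big|\frac{d}{d\tau}\e_\tau f\Big|
\le\big\{|\kappa_3(\tau)|(n_0/2)^{1/2}a^2+C(n\delta^3)^{1/2}\big\}\|f\| .
\]
We have $\delta\to0$ and $\mu'(\tau_0)=(1-\eta)\kappa_2(\tau_0)$. By \eqref{a2},
on an event of probability tending to one the factor in braces is at most
\[
J_n=\{1+o(1)\}\,\mu'(\tau_0)/(\sigma\rho_n).
\]
Subtracting a constant from $f$ does not change the left side. At each $\tau$ we
may thus replace $\|f\|$ by $[\e_\tau\{f-\mu(\tau)\}^2]^{1/2}$.

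We finish with the argument behind the van Trees inequality (Gill and Levit,
1995). Let $q$ be the density proportional to
$\cos^2\{\pi(\tau-\tau_0)/(2M\rho_n)\}$ on the interval, so that
$\int q'^2/q=\pi^2/(M\rho_n)^2$. Let
$\mathcal R=\int\e_\tau\{f-\mu(\tau)\}^2q(\tau)d\tau$. Integration by parts and
the Cauchy--Schwarz inequality give
\[
\int\mu'q=\int q\,\frac{d}{d\tau}\e_\tau f+\int q'\,(\e_\tau f-\mu)
\le\Big(J_n+\frac{\pi}{M\rho_n}\Big)\mathcal R^{1/2}.
\]
Hence
\[
\mathcal R/\rho_n^2\ge\{1+o(1)\}
\big[\sigma^{-1}+\pi/\{M\mu'(\tau_0)\}\big]^{-2}
\]
for every smooth $f$, and so for every bounded measurable $f$. Averaging over
$\cB$ bounds the maximal risk from below. Letting $n\to\infty$ and then
$M\to\infty$ proves (2).\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of
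estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 25--75.
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in
the central limit theorem. \emph{Probab. Theory Related Fields} 72, 289--303.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an
associated integral transform, I. \emph{Comm. Pure Appl. Math.} 14, 187--214.
\item Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced
generalised linear model estimation with nonignorable missing outcomes.
arXiv:2204.10508.
\item B\"ucker, M. (2026). The price of a weak shadow variable: inference under
nonignorable missingness as relevance vanishes. arXiv:2610.14695.
\item Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency
regime: novel debiasing methods for missing data models. arXiv:2309.01362.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for
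GLMs and doubly robust functionals under proportional asymptotics.
arXiv:2408.06103.
\item Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for
the logistic propensity score model under nonignorable missing data.
arXiv:2604.21110.
\item Cook, R. D. (2007). Fisher lecture: dimension reduction in regression.
\emph{Statist. Sci.} 22, 1--26.
\item Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear
regression in high dimensions: method of moments and sub-linear sample
complexity. arXiv:2608.16771.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear
data regime. arXiv:1805.01626.
\item Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability
weighting methods and a remedy for nonignorable missing data. \emph{Biometrics}
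79, 3215--3226.
\item Liu, Y., Li, P. and Qin, J. (2019). Full-semiparametric-likelihood-based
inference for non-ignorable missing data. arXiv:1908.01260.
\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal
mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.}
111, 1673--1683.
\item Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with
nonignorable nonresponse data. \emph{Ann. Statist.} 49, 2991--3014.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of
multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\item Pakes, A. G. (1996). Length biasing and laws equivalent to the log-normal.
\emph{J. Math. Anal. Appl.} 197, 825--854.
\item Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.} 3, 147--162.
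\item Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to
count communities than find them? In \emph{Innovations in Theoretical Computer
Science}.
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation
from low-degree polynomials. \emph{Ann. Statist.} 50, 1833--1858.
\item Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with
low-degree polynomials. In \emph{Symposium on Theory of Computing}.
\item Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026).
High-dimensional estimation with missing data: statistical and computational
limits. arXiv:2603.16712.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach
for identification and estimation with nonignorable nonresponse.
\emph{Statist. Sinica} 24, 1097--1116.
\item Zhang, K., Sch\"olkopf, B., Muandet, K. and Wang, Z. (2013). Domain
adaptation under target and conditional shift. In \emph{International Conference
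on Machine Learning}.
\item Zhao, J., Yang, Y. and Ning, Y. (2018). Penalized pairwise pseudo likelihood
for variable selection with nonignorable missing data. \emph{Statist. Sinica} 28,
2125--2148.
\end{list}}

\end{document}
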